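# Locating and counting the optima of GCV and REML in semiparametric linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

For penalized linear models with one smoothing parameter and a non-zero least squares residual, Reiss and Ogden (2009) stated bounds, based on individual $F$-statistics, on all local optima of generalized cross-validation (GCV) and restricted maximum likelihood (REML). We show that these bounds hold for every response if and only if the design satisfies a restrictive eigenvalue inequality. For each criterion we construct an explicit interval from pooled $F$-statistics. It contains every stationary point for every design in this class, and it lies within the earlier interval for every design on which that interval is valid. Under the Gaussian mixed model, with polynomially decaying eigenvalues and a basis size at most proportional to the residual degrees of freedom, its relative width is $O_p\{(\log\nu/\nu)^{1/2}\}$ as the effective dimension $\nu$ grows. We also show that GCV has at most $2r-1$ stationary points, where $r$ is the number of distinct positive eigenvalues, and that GCV and REML can attain this number simultaneously.

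*Keywords:* Generalized cross-validation; Linear mixed model; Multiple optima; Roughness penalty; Rule of signs; Smoothing parameter

## 1 Introduction

A penalized spline or functional regression fit depends on a smoothing parameter $\lambda$, usually found by optimizing GCV (Craven and Wahba, 1979) or the restricted likelihood. Either function can have several local optima. One would therefore like to know, before searching, where the optima can lie and how many there can be.

Reiss and Ogden (2009), henceforth RO, treated both criteria in one framework. Their Theorem 1 confines all local optima to an interval determined by one $F$-statistic for each eigenvector of the smoother. They also showed that, with $q$ penalized coefficients, the stationary points solve polynomial equations of degree $2q-1$ for REML and $3q-2$ for GCV, and they left the number of positive roots open. Gross *et al.* (2012) and Grządziel (2016) bounded the number of complex solutions of the REML equations. Kent and Mohammadzadeh (2000) and Lavine *et al.* (2015) gave algorithms for global optimization. The search intervals of Li and Cao (2023) cover a fixed fraction of the possible degrees of freedom and do not use the response. Stephenson *et al.* (2021) gave conditions, including a nearly flat spectrum, under which leave-one-out cross-validation for ridge regression is quasiconvex.

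The bounds of RO have two shortcomings. They are false for some designs, and we know of no published correction. They are also very wide when some eigenvalues are small, because each end is set by a single noisy statistic. Both difficulties are removed by pooling the $F$-statistics with weights that depend only on the design.

Section 2 describes the model and gives a counterexample. Section 3 expresses the stationary points as weighted averages. Section 4 presents the pooled interval and bounds its width. Section 5 determines when the unpooled bounds hold and by how much they can fail, and Section 6 counts the optima. An illustration and some remarks follow in Sections 7 and 8. Proofs are in the appendices.

## 2 The model and the earlier bounds

The model $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol Z\boldsymbol u+\boldsymbol\varepsilon$, with $\boldsymbol X$ of size $n\times p$ and $\boldsymbol Z$ of size $n\times q$, is fitted by minimizing $\|\boldsymbol y-\boldsymbol X\boldsymbol\beta-\boldsymbol Z\boldsymbol u\|^2+\lambda\boldsymbol u^T\boldsymbol W\boldsymbol u$. Put $N=n-p$ and $m=N-q$. We work throughout under the conditions of RO's Theorem 1(ii):

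1. $\boldsymbol X$ and $\boldsymbol Z$ have full column rank, and $\boldsymbol X^T\boldsymbol Z=\boldsymbol 0$.
2. $\boldsymbol W$ is positive definite.
3. $\boldsymbol y$ is not in the column space of $(\boldsymbol X\ \boldsymbol Z)$; in particular, $m\ge1$.

On the orthogonal complement of the columns of $\boldsymbol X$, the matrix $\boldsymbol Z\boldsymbol W^{-1}\boldsymbol Z^T$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_q>0=\gamma_{q+1}=\dots=\gamma_N$. Let $y_{(1)},\dots,y_{(N)}$ be the coordinates of $\boldsymbol y$ along corresponding orthonormal eigenvectors. Write
$$\theta=1/\lambda,\qquad d_i=\frac1{1+\theta\gamma_i},\qquad e_i=1-d_i,\qquad Q_k=\sum_{i=1}^Ny_{(i)}^2d_i^k,\qquad t_k=\sum_{i=1}^Nd_i^k .$$
REML and GCV minimize, respectively,
$$L_1=N\log Q_1-\sum_i\log d_i,\qquad L_2=Q_2/t_1^2$$
(RO, Sections 4–6). A *local optimum* is a local minimum over $\theta\in[0,\infty)$, so that $\lambda=\infty$ is allowed. A *stationary point* is a zero of the derivative with $\theta>0$.

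Let $\hat\sigma^2=\sum_{i>q}y_{(i)}^2/m$, and for $i\le q$ define
$$F_{(i)}=y_{(i)}^2/\hat\sigma^2,\qquad \theta_i=(F_{(i)}-1)/\gamma_i .$$
Let $\theta_{\min}$ and $\theta_{\max}$ be the extremes of $\theta_1,\dots,\theta_q$. RO's Theorem 1(ii) makes three assertions about both criteria.

- (a) If $\theta_{\max}\le0$, the unique optimum is $\lambda=\infty$.
- (b) If $\theta_{\max}>0$, every local optimum has $\theta\le\theta_{\max}$.
- (c) If $\theta_{\min}>0$, every local optimum has $\theta_{\min}\le\theta\le\theta_{\max}$.

For a counterexample, take
$$\boldsymbol X=(0,0,0,1)^T,\quad \boldsymbol Z=\begin{pmatrix}2&0&0&0\\0&1&0&0\end{pmatrix}^T,\quad \boldsymbol W=\boldsymbol I,\quad \boldsymbol y=(1,0,1,0)^T.\tag{1}$$
Here $(\gamma_1,\gamma_2)=(4,1)$ and $(F_{(1)},F_{(2)})=(1,0)$, so (a) would give $\lambda=\infty$. But $(e^{L_1},L_2)$ equals $(8,\ 0.222)$ at $\lambda=\infty$ and $(7.746,\ 0.218)$ at $\lambda=16$.

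The error is in RO's Lemma 1. Reducing several weights by unequal factors need not move a weighted average towards the term whose weight is unchanged. Their Theorems 2 and 3 are unaffected.

## 3 Stationary points as weighted averages

Fix $k=1$ for REML or $k=2$ for GCV. Write $[f]_l$ for the coefficient of $\theta^l$ in a polynomial $f$. Put $D=(k+1)(q-1)$ and $\Pi=\prod_{i\le q}(1+\theta\gamma_i)$. For $i\le q$ define
$$R_i=\Pi^{k+1}d_i^{k+1},\qquad A_i=\gamma_i\sum_{j\le N,\ j\ne i}(\gamma_i-\gamma_j)R_id_j^k,\qquad B=\sum_{i\le q}A_i .$$
These are polynomials in $\theta$ of degree at most $D$ that depend only on the design. Let $b_l=[B]_l$ and $\bar e=\sum_{i\le N}d_i^{k-1}e_i/t_{k-1}$.

**Lemma 1** *Under Assumptions 1–3, for $\theta>0$, the derivative $dL_k/d\lambda$ has the same sign as each of*
$$G(\theta)=\sum_{i\le q}(\theta_i-\theta)A_i(\theta)\qquad\text{and}\qquad H(\theta)=\sum_{i\le N}y_{(i)}^2d_i^k(e_i-\bar e).$$
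*Moreover,*
$$A_i=\theta^{-2}\Pi^{k+1}t_{k-1}\,d_i^{k-1}e_i(e_i-\bar e),\tag{2}$$
$$B=\sum_{i\le q}\ \sum_{i<j\le N}(\gamma_i-\gamma_j)^2R_id_j^{k+1},\tag{3}$$
*and $b_l\ge m\sum_{i\le q}\gamma_i^2[R_i]_l>0$ for $0\le l\le D$.*

Thus a stationary point is an average of $\theta_1,\dots,\theta_q$ with weights $A_i(\theta)/B(\theta)$. The weights sum to one, but by (2) they are negative when $e_i<\bar e$.

## 4 Where can REML and GCV have their optima?

Instead of taking the $\theta_i$ one at a time, we pool them within each power of $\theta$. For $l=0,\dots,D$ let
$$w_{il}=\frac{[A_i]_l}{b_l},\qquad \tau_l=\sum_{i\le q}w_{il}\theta_i,\qquad \rho_l=\frac{b_{l-1}}{b_l},\qquad \eta_l=\frac{b_{l+1}}{b_l},$$
with $b_{-1}=b_{D+1}=0$. Note that $\sum_iw_{il}=1$, and that only the $\tau_l$ depend on the response.

Let $\mathcal P$ be the set of probability vectors $(\pi_0,\dots,\pi_D)$ satisfying $\sum_l\pi_l\rho_l\le\sum_l\pi_l\tau_l$, and let
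$$I_k=\Big\{\sum_l\pi_l\tau_l:\ \pi\in\mathcal P\Big\}.$$
This is empty or a compact subinterval of $[0,\infty)$. Listing the vertices of $\mathcal P$ shows that its ends are the least and greatest of the numbers
$$\tau_l\qquad\text{and}\qquad\frac{\tau_l\rho_j-\tau_j\rho_l}{\tau_l-\rho_l+\rho_j-\tau_j},\qquad\text{where }\tau_l\ge\rho_l,\ \ \tau_j<\rho_j .\tag{4}$$
With $\theta_-=\min I_k$, our interval is
$$J_k=\Big\{\sum_l\pi_l\tau_l:\ \pi\in\mathcal P,\ \ \theta_-\sum_l\pi_l\eta_l\le1\Big\},$$
taken to be empty if $I_k$ is. Its ends are attained by vectors with at most three non-zero entries, so no root finding is required. Enclosing the roots of a polynomial by a convex hull formed from its coefficients is the idea behind Bézier clipping (Sederberg and Nishita, 1990), which we have adapted here.

Let $\bar\gamma=\sum_{i\le q}\gamma_i/N$. Since $A_i(0)=N\gamma_i(\gamma_i-\bar\gamma)$, we have
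$$b_0\tau_0=G(0)=N\sum_{i\le q}(\gamma_i-\bar\gamma)(F_{(i)}-1).\tag{5}$$
The sign of $\tau_0$ is therefore the same for both criteria.

**Theorem 1** *Under Assumptions 1–3, for $k=1,2$,*

*(i) every stationary point of $L_k$ lies in $J_k$, and $L_k$ is increasing for all large $\theta$; if $J_k$ contains no positive number, the unique local optimum is $\lambda=\infty$;*

*(ii) if $\tau_0>0$, then $J_k$ is a non-empty compact subinterval of $(0,\infty)$ containing every local optimum; if $\tau_0<0$, then $\lambda=\infty$ is a local optimum and $0\notin J_k$;*

*(iii) if $\gamma_q\ge\bar\gamma$, then $J_k\subset[\theta_{\min},\theta_{\max}]$; if $\gamma_q>\bar\gamma$ and $\theta_{\min}<\theta_{\max}$, then $J_k\subset(\theta_{\min},\theta_{\max})$;*

*(iv) the number of stationary points is at most the number of sign changes in the sequence $\tau_0-\rho_0,\dots,\tau_D-\rho_D,-1$.*

Section 5 shows that $\gamma_q\ge\bar\gamma$ is exactly the condition for (a)–(c) to be valid, so part (iii) covers all designs on which they hold. The inequality $\tau_0>0$ is the condition of RO's Theorem 2(ii). That result gives $\lambda<\infty$ but no upper bound, and part (ii) supplies one. When $\gamma_1=\dots=\gamma_q$, every $\tau_l$ is the mean of the $\theta_i$, and RO's Theorem 3 follows.

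The gain from pooling is large when the eigenvalues decay polynomially, as is usual for spline penalties. Consider a sequence of models in which, for fixed $\alpha>1$ and $C_0\ge1$,
$$C_0^{-1}i^{-\alpha}\le\gamma_i/\gamma_1\le C_0i^{-\alpha}\quad(1\le i\le q),\qquad q\le C_0m.\tag{6}$$

**Theorem 2** *Suppose that Assumptions 1–2 and (6) hold, and that $\boldsymbol y\sim N\{\boldsymbol X\boldsymbol\beta,\ \sigma^2(\boldsymbol I+\theta_*\boldsymbol Z\boldsymbol W^{-1}\boldsymbol Z^T)\}$, where $\theta_*$ may vary along the sequence. Suppose also that $\nu=\#\{i:\theta_*\gamma_i\ge1\}\to\infty$. Then*

*(i) $\tau_0>0$ with probability tending to one, and for $k=1,2$,*
$$\sup_{\theta\in J_k}|\theta/\theta_*-1|=O_p\{(\log\nu/\nu)^{1/2}\};$$

*(ii) if in addition $\theta_*\gamma_q\to0$, then $\theta_{\min}<0$ with probability tending to one, and $\theta_{\max}/\theta_*\to\infty$ in probability.*

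In the setting of part (ii), the unpooled bounds give no upper limit for $\lambda$ and a lower limit of the wrong order. The pooled interval, by contrast, shrinks to the true value. With $\sigma^2$ known, the Fisher information for $\log\theta_*$ is $\frac12\sum_ie_i^2$, which is of order $\nu$. The rate in part (i) is thus within a factor $(\log\nu)^{1/2}$ of the corresponding standard error.

## 5 When do the unpooled bounds hold?

Let
$$K=\frac{N+m}{2\sqrt{Nm}},$$
the ratio of the arithmetic and geometric means of the two residual degrees of freedom. Its square is the constant familiar from the Kantorovich inequality.

**Theorem 3** *Under Assumptions 1–3, for either criterion,*

*(i) each of (a), (b) and (c) holds for all responses if and only if $\gamma_q\ge\bar\gamma$;*

*(ii) for every design, $\tau_0$ and all stationary points lie in the interval*
$$\frac{\theta_{\max}+\theta_{\min}}2\ \pm\ K\,\frac{\theta_{\max}-\theta_{\min}}2;\tag{7}$$
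*for every $m$ and every even $q$, the constant $K$ cannot be reduced at either end, even for the global optimum;*

*(iii) for every design, all stationary points satisfy*
$$(1-\lambda\theta_{\max})(t_{k-1}-t_k)\le(\sqrt N-\sqrt m)^2;$$
*for REML this constant cannot be reduced when $\sqrt{Nm}$ is an integer.*

The condition in part (i) is severe. Under (6) it requires $N\ge q^\alpha/C_0$, and $\alpha=4$ is typical of a second-derivative penalty.

Part (ii) is the correct general form of (c), and part (iii) that of (a) and (b). For REML, $t_0-t_1$ is the degrees of freedom of the penalized part of the fit. So if no $F_{(i)}$ exceeds one, REML may still choose a finite $\lambda$, but it spends at most $(\sqrt N-\sqrt m)^2$ degrees of freedom on that part.

## 6 How many local optima can there be?

Let $r$ be the number of distinct positive eigenvalues. For REML, a degree count gives at most $2r-1$ stationary points (RO, Section 8, when $r=q$; compare Grządziel, 2016, Theorem 4.2). The same count for GCV gives $3r-2$. The excess turns out never to be realized.

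**Theorem 4** *Under Assumptions 1–3, each criterion has at most $2r-1$ stationary points and at most $r$ local optima, including any at $\lambda=\infty$. For every $r$, every $m$ and any prescribed multiplicities, there are eigenvalues and a response for which both criteria have $2r-1$ stationary points and $r$ local optima with $\lambda<\infty$.*

RO suggested that the higher degree for GCV might explain its greater tendency to have several optima. Theorem 4 shows that the two criteria have the same worst case. It does not compare their probabilities of having several optima.

## 7 Illustration

For the data in (1), $\theta_1=0$ and $\theta_2=-1$. The quantities of Section 4 can be found by hand, and here $J_k=I_k$.

| | REML | GCV |
|---|---|---|
| $b_l$ | $26,\ 40,\ 32$ | $26,\ 60,\ 96,\ 80$ |
| $\tau_l$ | $1/13,\ 1/10,\ -1/2$ | $1/13,\ 0,\ -1/2,\ -4/5$ |
| $\rho_l$ | $0,\ 13/20,\ 5/4$ | $0,\ 13/30,\ 5/8,\ 6/5$ |
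| Range for $\lambda$ from $J_k$ | $[163/13,\ 19]$ | $[13,\ 25]$ |
| Optimal $\lambda$ | $13.2$ | $16.6$ |

For both criteria the sequence in Theorem 1(iv) changes sign once, so the optimum is unique. Interval (7) gives $\lambda\ge12.9$, which is nearly attained by REML and slightly improves on $163/13$. It can therefore be worth intersecting the two intervals.

## 8 Discussion

When $\tau_0>0$, a search for the optimum can be confined to $J_k$ without loss. Otherwise it suffices to search $J_k$ and compare with $\lambda=\infty$. A single sign change in Theorem 1(iv), together with $\tau_0>0$, certifies that a local search has found the global optimum.

Our results concern one smoothing parameter, and Assumption 3 excludes bases that interpolate the data. Theorem 2 relies on the Gaussian mixed model. We have not determined whether its logarithmic factor is needed, or how wide $J_k$ is for a fixed regression function.

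## Appendix A: Proofs of Lemma 1 and Theorem 1

### Proof of Lemma 1

Using $\lambda\,\partial d_i/\partial\lambda=d_i-d_i^2$, we recover the derivatives found by RO:
$$\lambda\frac{dL_1}{d\lambda}=\frac{t_1Q_1-t_0Q_2}{Q_1},\qquad \lambda\frac{dL_2}{d\lambda}=\frac{2(t_2Q_2-t_1Q_3)}{t_1^3}.$$
Since $d_j-d_i=e_i-e_j=\theta(\gamma_i-\gamma_j)d_id_j$,
$$t_kQ_k-t_{k-1}Q_{k+1}=t_{k-1}H=\theta\sum_{i,j\le N}y_{(i)}^2(\gamma_i-\gamma_j)d_i^{k+1}d_j^k.\tag{8}$$
In the last sum, each $y_{(i)}^2$ with $i>q$ may be replaced by their mean $\hat\sigma^2$. By antisymmetry, the sum vanishes if every $y_{(i)}^2$ is replaced by $\hat\sigma^2(1+\theta\gamma_i)$. Subtracting this zero sum leaves the factor $\hat\sigma^2\gamma_i(\theta_i-\theta)$ for $i\le q$ and $0$ for $i>q$. Hence (8) equals $\hat\sigma^2\theta\,\Pi^{-k-1}G$.

Equation (2) follows from
$$\gamma_i(\gamma_i-\gamma_j)d_i^{k+1}d_j^k=\theta^{-2}e_i(e_i-e_j)(d_id_j)^{k-1}.\tag{9}$$
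Adding the left side of (9) to the same expression with $i$ and $j$ interchanged gives $(\gamma_i-\gamma_j)^2(d_id_j)^{k+1}$, which proves (3). Every term of (3) has non-negative coefficients, and the terms with $j>q$ give the lower bound for $b_l$. □

### Proof of Theorem 1

We have
$$G(\theta)=\sum_{l=0}^Db_l\theta^l(\tau_l-\theta)=\sum_{l=0}^Db_l(\tau_l-\rho_l)\theta^l-b_D\theta^{D+1}.\tag{10}$$
Part (iv) is Descartes' rule of signs applied to (10).

(i) Let $\theta$ be a stationary point and put $\pi_l=b_l\theta^l/B(\theta)$. Then
$$\sum_l\pi_l\tau_l=\theta,\qquad\sum_l\pi_l\rho_l=\theta(1-\pi_D)\le\theta,\qquad\sum_l\pi_l\eta_l=\frac{1-\pi_0}\theta\le\frac1\theta .$$
The first two relations show that $\pi\in\mathcal P$, so $\theta\ge\theta_-$. The third then gives $\theta\in J_k$. By (10), $G<0$ for large $\theta$, so $L_k$ is eventually increasing in $\theta$. If there is no stationary point, it is increasing throughout.

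(ii) Suppose that $\pi\in\mathcal P$ and $\sum\pi_l\tau_l=0$. Then $\sum\pi_l\rho_l=0$. As $\rho_l>0$ for $l\ge1$, this forces $\pi_0=1$ and hence $\tau_0=0$. So $0\notin I_k$ whenever $\tau_0\neq0$.

If $\tau_0>0$, then $G(0)>0$. Thus $\theta=0$ is not a local optimum, and $G$ has a positive root, which lies in $J_k$. If $\tau_0<0$, then $L_k$ increases with $\theta$ near $0$.

(iii) Fix $i$ and $l$, and let $z_j=[R_id_j^k]_l$ for $j\ne i$. If $j$ and $j'$ are distinct indices other than $i$ with $\gamma_j\ge\gamma_{j'}$, then
$$R_id_{j'}^k-R_id_j^k=R_id_j^kd_{j'}^k\{(1+\theta\gamma_j)^k-(1+\theta\gamma_{j'})^k\}$$
has non-negative coefficients. Hence $z_j\le z_{j'}$.

Let $z$ be the largest $z_j$ with $\gamma_j>\gamma_i$, or $0$ if there is none. Then $(\gamma_i-\gamma_j)(z_j-z)\ge0$ for all $j\ne i$, and $0\le z\le[R_i]_l$. Keeping only the terms with $j>q$ in the sum below, we obtain
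$$\frac{[A_i]_l}{\gamma_i}=\sum_{j\ne i}(\gamma_i-\gamma_j)(z_j-z)+zN(\gamma_i-\bar\gamma)\ \ge\ m\gamma_i([R_i]_l-z)+zN(\gamma_i-\bar\gamma).$$
The right side is non-negative if $\gamma_i\ge\bar\gamma$, and positive if $\gamma_i>\bar\gamma$. Under the respective hypotheses, each $\tau_l$ is therefore an average of the $\theta_i$ with non-negative or with positive weights. Finally, $J_k\subset[\min_l\tau_l,\max_l\tau_l]$. □

## Appendix B: Proof of Theorem 2

Here $c$ and $C$ denote positive constants that depend only on $\alpha$ and $C_0$ and may change from line to line. For $u\ge1/\gamma_1$, let $h(u)=\#\{i:u\gamma_i\ge1\}$.

We use the following local limit theorem (see Pitman, 1997). If $Y$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $v>0$, then
$$\sup_l\left|v^{1/2}P(Y=l)-\phi\{(l-\mu)/v^{1/2}\}\right|\le C_1v^{-1/2},\tag{11}$$
where $\phi$ is the standard normal density and $C_1$ is an absolute constant.

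**Lemma 2** *Under (6), for all large $q$ and each $l\in\{0,\dots,D\}$, there is $u_l\ge1/\gamma_1$ such that the following hold, with $h=h(u_l)$ and $e_i$ evaluated at $\theta=u_l$:*

*(i) $c(l+1)\le h\le C(l+1)$ and $\sum_ie_i\le Ch$;*

*(ii) $\rho_l\ge cu_l$ if $l\ge1$, and $\eta_l\ge c/u_l$ if $l\le D-1$;*

*(iii) $-Ce_i/N\le w_{il}\le Ce_i^2/h$ for $i\le q$.*

*Proof.* Take any $u\ge1/\gamma_1$, write $h=h(u)$, and evaluate $d_i$ and $e_i$ at $u$. For $i\le h$ we have $e_i\ge1/2$. For $h<i\le q$ we have $e_i\le\gamma_i/\gamma_{h+1}\le C(h/i)^\alpha$. Hence
$$h/2\le\sum_ie_i\le Ch.\tag{12}$$
For $h/2\le i\le h$ we have $d_i\ge cd_q$. This is because $\gamma_i\le C\gamma_q$ if $h=q$, while $u\gamma_i\le\gamma_i/\gamma_{h+1}\le C$ if $h<q$. Therefore
$$S:=\sum_ie_i^2d_i^{k-1}\ge chd_q^{k-1},\qquad\sum_ie_id_i\ge chd_q.\tag{13}$$

Let $\mathcal F$ consist of the polynomials obtained from $\Pi^{k+1}$ by deleting at most six linear factors. For $f\in\mathcal F$, the numbers $P_l(f)=[f]_lu^l/f(u)$ give the distribution of the number of successes in independent trials. There is one trial, with success probability $e_j$, for each factor $1+\theta\gamma_j$ of $f$. We claim that $u=u_l$ and $\omega>0$ can be chosen so that (i) holds and
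$$P_l(f)\le C\omega\quad(f\in\mathcal F),\qquad P_{l'}(R_i)\ge c\omega\quad(i\le q,\ |l'-l|\le1,\ 0\le l'\le D).\tag{14}$$
Let $l_0$ be a large constant, to be fixed in the first of three cases.

*Case $l_0\le l\le D-l_0$.* Choose $u$ so that $(k+1)\sum_ie_i=l$. Since $h(1/\gamma_1)\le C$, (12) shows that $u\ge1/\gamma_1$ if $l_0$ is large, and it also gives (i). Put $v=(k+1)\sum_ie_id_i$.

If $h<q$, then $d_q>1/2$ and $v\ge cl$ by (13). If $h=q$, then $v\ge\frac12(k+1)\sum_{i\le q}d_i\ge\frac12(D-l)$. In either event $v\ge cl_0$, with $c$ not depending on $l_0$. Deleting six trials changes the mean by at most $6$ and the variance by at most $3/2$. For a sufficiently large fixed $l_0$, (11) therefore gives (14) with $\omega=v^{-1/2}$.

*Case $l<l_0$.* Take $u=1/\gamma_1$ and $\omega=1$, so that $1\le h\le C$. All $e_j$ are at most $1/2$ and their sum is bounded. Also $e_j\ge c$ for $j\le l_0+1$. Thus any given number $l'\le l_0$ of successes has probability at least $c$.

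*Case $l>D-l_0$.* Take $u=q/\gamma_q$ and $\omega=1$, so that $h=q$. Every failure probability is at most $1/q$. At least $q/2$ of the trials of $R_i$ have failure probability at least $c/q$. The probability of exactly $a\le l_0$ failures is thus at least $\binom{\lfloor q/2\rfloor}{a}(c/q)^a(1-1/q)^{3q}$, which is bounded away from zero. This proves the claim.

Put $\Omega=\omega u^{-l-2}\Pi(u)^{k+1}$. By Lemma 1, (14) and $m\ge cN$,
$$b_{l'}\ge cu^{l-l'}\Omega NS\qquad(|l'-l|\le1,\ 0\le l'\le D).$$
By (3) and (14),
$$b_l\le C\Omega\sum_{i<j}(e_i-e_j)^2(d_id_j)^{k-1}\le C\Omega NS.$$
These two bounds prove (ii). Next, treat the positive and negative terms of $A_i$ separately. By (9), (12) and (14),
$$-C\Omega\,e_id_i^{k-1}h\le[A_i]_l\le C\Omega Ne_i^2d_i^{k-1}.$$
Since $b_l\ge c\Omega Nhd_q^{k-1}$ and $d_i\le d_q$ for $i\le q$, part (iii) follows. □

*Proof of Theorem 2.* Because $\nu\to\infty$, we have $q,m\to\infty$ and $\theta_*\gamma_1\ge\gamma_1/\gamma_\nu\to\infty$. Write $y_{(i)}^2=\sigma^2(1+\theta_*\gamma_i)\xi_i$, where the $\xi_i$ are independent $\chi^2_1$ variables. Let $\zeta=\sum_{i>q}\xi_i/m=1+O_p(m^{-1/2})$. Then
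$$\tau_l-\theta_*=\sum_{i\le q}g_{il}(\xi_i/\zeta-1),\qquad g_{il}=w_{il}(\theta_*+1/\gamma_i).$$
At $\theta=u_l$ we have $1/\gamma_i\le u_l/e_i$. Lemma 2 therefore gives $|g_{il}|\le C(\theta_*+u_l)(e_i/h+1/N)$, so that
$$\sum_i|g_{il}|\le C(\theta_*+u_l),\qquad\max_i|g_{il}|\le C\,\frac{\theta_*+u_l}{l+1}.$$

Bernstein's inequality states that $|\sum_ig_i(\xi_i-1)|\le C(\|g\|_2\sqrt x+\|g\|_\infty x)$ with probability at least $1-2e^{-x}$. Apply it with $x$ a large multiple of $\log(l+2)$, and sum the error probabilities over $l$. Put $\delta_l=\{\log(l+2)/(l+2)\}^{1/2}$. Since $\delta_l\ge cm^{-1/2}$, the error from $\zeta$ is of no larger order, and we obtain
$$\Lambda:=\max_l\frac{|\tau_l-\theta_*|}{(\theta_*+u_l)\delta_l}=O_p(1).\tag{15}$$

*A lower bound for $\theta_-$.* Fix $\epsilon>0$. By (15) and Lemma 2(ii), there is a fixed $l_1\ge1$ such that, eventually, with probability at least $1-\epsilon$,
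$$\tau_l\ge\theta_*/2-\rho_l/2\qquad\text{for all }l\ge l_1 .$$
For each of the finitely many $l<l_1$, the number $h(u_l)$ is bounded, so $u_l=O(1/\gamma_1)=o(\theta_*)$. By Lemma 2, $\sum_i|w_{il}|/\gamma_i\le Cu_l$, and the negative $w_{il}$ sum to $O(1/N)$. Writing $w^+_{il}=\max(w_{il},0)$, we get
$$\tau_l/\theta_*=\zeta^{-1}\sum_iw_{il}^+\xi_i+o_p(1).$$
Since $\sum_iw_{il}^+\ge1$, Chernoff's bound gives, for $x>0$,
$$P\Big(\sum_iw_{il}^+\xi_i\le x\Big)\le e\prod_i(1+2w^+_{il}/x)^{-1/2}\le e\,(x/2)^{1/2}.$$
So there is $x\in(0,1/2]$ such that, eventually, with probability at least $1-2\epsilon$, we have $\tau_l\ge x\theta_*-\rho_l/2$ for every $l$.

On this event $\tau_0>0$. Averaging over $\pi\in\mathcal P$ shows that every $\theta\in I_k$ satisfies $\theta\ge x\theta_*-\theta/2$. Thus $P(\tau_0>0)\to1$ and $\theta_*/\theta_-=O_p(1)$.

*The width of $J_k$.* Put $\delta=(\log\nu/\nu)^{1/2}$. We show that, for all $l$,
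$$(\theta_*+u_l)\delta_l\le C\delta(\theta_*+\rho_l+\theta_*^2\eta_l).\tag{16}$$
If $h(u_l)\ge\nu/2$ or $l=D$, then $l+1\ge c\nu$. Hence $\delta_l\le C\delta$ and $u_l\le C\rho_l$, which gives (16).

Otherwise $h=h(u_l)<\nu/2$ and $l<D$. Then $u_l<\theta_*$, and
$$\theta_*\eta_l\ge c\,\theta_*/u_l\ge c\,\gamma_{h+1}/\gamma_\nu\ge c\,\nu/(l+1).$$
Also $l+1\le C\nu$, so $\delta_l\le C\delta\nu/(l+1)$. Again (16) follows.

Now let $\theta=\sum_l\pi_l\tau_l\in J_k$. By (15), (16) and the two constraints on $\pi$,
$$|\theta-\theta_*|\le C\Lambda\delta\,(\theta_*+\theta+\theta_*^2/\theta_-).$$
Since $\Lambda\delta=o_p(1)$ and $\theta_*/\theta_-=O_p(1)$, this proves (i).

For (ii), note that $\theta_*\gamma_i\le C\theta_*\gamma_q\to0$ uniformly over $q/2\le i\le q$. With probability tending to one, $1/2<\zeta<2$ and this range contains indices $i,j$ with $\xi_i<1/8$ and $\xi_j>4$. Then $F_{(i)}<1$ and $F_{(j)}>2$. Hence $\theta_{\min}<0$ and $\theta_{\max}\ge c/\gamma_q$. □

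## Appendix C: Proofs of Theorems 3 and 4

### Proof of Theorem 3

(i) If $\gamma_q\ge\bar\gamma$, then (a) and (b) follow from Theorem 1(i) and (iii). So does (c), because $\tau_0\ge\theta_{\min}>0$ excludes $\theta=0$.

Suppose instead that $\gamma_q<\bar\gamma$, which forces $q\ge2$. Take $F_{(q)}=0$ and all other $F_{(i)}=1$. By (5), $G>0$ on some interval $[0,\theta^\circ)$, so (a) fails.

Now raise $F_{(1)}$ to $1+\epsilon$. This adds $\epsilon A_1/\gamma_1>0$ to $G$, so all local optima have $\theta\ge\theta^\circ$. Since $\theta_{\max}=\epsilon/\gamma_1$, (b) fails for small $\epsilon$.

Finally, take $F_{(i)}=2$ for $i<q$ and $F_{(q)}$ large. Then $\theta_{\min}>0$ but $G(0)<0$. So $\theta=0$ is a local optimum, and (c) fails.

(ii) Fix $\theta>0$. Let $E$ denote expectation over $i\in\{1,\dots,N\}$ with probabilities $d_i^{k-1}/t_{k-1}$. The indices $i>q$, at which $e_i=0$, have total probability $s^2=m/t_{k-1}\ge m/N$.

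Put $V=E(e-\bar e)^2=E\{e(e-\bar e)\}$. By (2), $\sum_i|A_i|/B=E|e(e-\bar e)|/V$. The Cauchy–Schwarz inequality on $\{i\le q\}$, followed by the inequality of arithmetic and geometric means, gives
$$E|e(e-\bar e)|\le\{(V+\bar e^2)(V-s^2\bar e^2)\}^{1/2}\le\frac{s^2(V+\bar e^2)+V-s^2\bar e^2}{2s}=\frac{1+s^2}{2s}V\le KV .$$
Hence $\sum_i|A_i|\le KB$, and by continuity this also holds at $\theta=0$. It follows that $T(\theta)=\sum_i\theta_iA_i/B$ always lies in (7). The stationary points satisfy $\theta=T(\theta)$, and $\tau_0=T(0)$.

For sharpness, put $s=(m/N)^{1/2}$. Let half the positive eigenvalues equal $1/(1-s)$ and half equal $1/(1+s)$. Then $\bar\gamma=1$, and $A_i(0)$ equals $Ns\gamma_i^2$ on the first half and $-Ns\gamma_i^2$ on the second. So $\sum_i|A_i(0)|/B(0)=(1+s^2)/(2s)=K$.

Choose the response so that $\theta_i=\epsilon\{K+1\pm\operatorname{sgn}A_i(0)\}$, with the same choice of sign for all $i$. Then $T=\epsilon g$, where $g$ is continuous, does not depend on $\epsilon$, and takes values in $[1,2K+1]$. Every optimum solves $\theta=\epsilon g(\theta)$. Therefore $\theta/\epsilon\to g(0)=K+1\pm K$ as $\epsilon\to0$. These limits are the two ends of (7) divided by $\epsilon$.

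(iii) We may assume that $\kappa=1-\lambda\theta_{\max}>0$. Retain the $E$ and $s^2=m/t_{k-1}$ of part (ii), and put $f_i=\kappa e_i$ and $\bar f=Ef>0$. Let $z_i=F_{(i)}d_i$ for $i\le q$, and $z_i=1$ for $i>q$. Since $F_{(i)}\le1+\theta_{\max}\gamma_i$, we have $f_i\le1-z_i\le1$ for $i\le q$. The equation $H=0$ can be written as $E\{(1-z)(f-\bar f)\}=0$.

Let $a$ be the probability that $f\ge\bar f$, and define $x$ by
$$x\bar f=E(f-\bar f)_+=E(\bar f-f)_+ .$$
Then $s^2\le x\le1-a<1$. Use $1-z\ge f$ where $f\ge\bar f$, use $1-z\le1$ where $0<f<\bar f$, and use $1-z=0$ where $f=0$. Together with the Cauchy–Schwarz inequality, this gives
$$0\ge\frac{x^2\bar f^2}{a}+x\bar f^2-(x-s^2)\bar f\ge\frac{x\bar f^2}{1-x}-(x-s^2)\bar f .$$
Thus $\bar f\le1+s^2-x-s^2/x\le(1-s)^2$. Multiplying by $t_{k-1}\le N$, we obtain
$$\kappa(t_{k-1}-t_k)\le(\sqrt{t_{k-1}}-\sqrt m)^2\le(\sqrt N-\sqrt m)^2 .$$

For sharpness let $k=1$ and $j=N-\sqrt{Nm}$, so that $0<j<q$. Take $j$ eigenvalues equal to $1$ with $F_{(i)}=1$, and $q-j$ equal to $\epsilon$ with $F_{(i)}=0$. Then $\theta_{\max}=0$.

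As $\epsilon\to0$, $H$ converges to its counterpart for a model with $j$ unit eigenvalues and $N-j$ residual degrees of freedom. In that model the $F$-statistics all equal $(N-j)/m=(N/m)^{1/2}$, so $H$ changes sign where $e_1=1-(m/N)^{1/2}$. Hence there are stationary points at which $t_0-t_1\to j\{1-(m/N)^{1/2}\}=(\sqrt N-\sqrt m)^2$. □

### Proof of Theorem 4

For REML, multiply the double sum in (8) by the square of the product of the $r$ distinct factors $1+\theta\gamma_i$. The result is a non-zero polynomial of degree at most $2r-1$.

For GCV, regard $t_1=m+\sum_{i\le q}(1+\theta\gamma_i)^{-1}$ as a rational function of $\theta$. It has $r$ simple negative poles, and its numerator has degree $r$. It changes sign between each pair of adjacent poles, and once more to the left of all of them. Its zeros are therefore simple and negative, say $-\mu_1,\dots,-\mu_r$.

The poles of $Q_2$ have order at most two and are cancelled by those of $t_1^2$. Also, $L_2=Q_2/t_1^2$ is bounded as $|\theta|\to\infty$. Its partial fraction expansion thus has the form
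$$L_2=\text{constant}+\sum_{j=1}^r\left\{\frac{a_j}{(\theta+\mu_j)^2}+\frac{c_j}{\theta+\mu_j}\right\},$$
where the real coefficients $a_j,c_j$ are not all zero, by (10). For $\theta>0$ it follows that
$$-\frac{dL_2}{d\theta}=\int_0^\infty e^{-\theta x}\,x\sum_{j=1}^r(a_jx+c_j)e^{-\mu_jx}\,dx .$$

We now use two classical facts (Pólya and Szegő, 1976, Part Five, Problems 75 and 80). A non-zero sum of $r$ distinct real exponentials with linear coefficients has at most $2r-1$ real zeros. The number of positive zeros of a Laplace transform is at most the number of sign changes of the function transformed. So GCV has at most $2r-1$ stationary points.

If either criterion has $j$ local optima, at least $j-1$ of them are stationary points, and they are separated by $j-1$ local maxima. Hence $2j-2\le2r-1$, that is, $j\le r$.

To attain the bounds, let the $j$th distinct eigenvalue be $\epsilon^j$, with multiplicity $m_j$ and with sum of squared coordinates $S_j$. Put $m_{r+1}=m$, and let $S_{r+1}=1$ be the residual sum of squares. Subscripts $<j$ and $>j$ denote sums over the corresponding groups.

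Set $\theta=x\epsilon^{-j}$, $d=1/(1+x)$ and $e=1-d$. As $\epsilon\to0$,
$$H(\theta)\to S_jd^k(e-\bar e)-S_{>j}\,\bar e,\qquad\text{where}\quad\bar e=\begin{cases}(m_{<j}+m_je)/N,&k=1,\\ m_jde/(m_jd+m_{>j}),&k=2.\end{cases}\tag{17}$$
At $x=N$ we have $e>\bar e$ for both values of $k$. For $k=1$ this is because $(N-m_j)N/(N+1)>N-m_j-1\ge m_{<j}$. We can therefore choose $S_r,S_{r-1},\dots,S_1$ in turn so large that the limit (17) is positive at $x=N$ for all $j$ and $k$.

As $x\to\infty$, the first term of (17) is $O(d^k)$, whereas $\bar e$ is of exact order $d^{k-1}$. So there is $x_0>N$ at which the limit is negative for all $j$ and $k$. For small $\epsilon$, $H$ then has signs $+,-,\dots,+,-$ at the $2r$ points
$$N\epsilon^{-1}<x_0\epsilon^{-1}<\dots<N\epsilon^{-r}<x_0\epsilon^{-r}.$$
By Lemma 1, each criterion has $2r-1$ stationary points, of which $r$ are local optima. □
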